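\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sv}{sv}

\title{End-to-End Stability of Target-Embedding Autoencoders:\\ A Sharp Threshold for the Reconstruction Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A target-embedding autoencoder (\textsc{Tea}) predicts through a $k$-dimensional bottleneck whose decoder is also trained to reconstruct the targets. Jarrett and van der Schaar (2020) proved $O(1/N)$ uniform stability for the decoder of a linear \textsc{Tea}, with the predictor and encoder held fixed. We prove an $O(1/N)$ bound for the nonconvex problem in which all three are trained. It allows general strongly convex losses and needs no explicit regularization. For squared losses we find exactly how much reconstruction is required. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of the second-moment matrix of the targets. If the reconstruction weight $\lambda$ exceeds $\lambda_*=s_{k+1}/s_k$, training is stable for all features of bounded leverage. The rate is $1/((\lambda-\lambda_*)N)$, which is attained and does not involve the target dimension. If $\lambda<\lambda_*<1$, every sufficiently large target sample admits well-conditioned features for which the instability is at least $1$. We derive a generalization bound from population assumptions alone, and show that no deterministic training procedure can be both $o(N^{-1/2})$-stable and accurate on all data.
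\end{abstract}

\section{Introduction}

A reconstruction loss is often added to a supervised objective in the hope that it will act as a regularizer \citep{le}. When the output is high-dimensional, it is natural to reconstruct the target. This leads to the target-embedding autoencoder (\textsc{Tea}), in which a predictor maps features to a latent space, an encoder maps targets to the same space, and one decoder serves both. \citet{jv} formalized this framework and proved that, in the linear case, replacing one of $N$ training examples changes the prediction loss by $O(1/N)$.

Their theorem refits only the decoder: the same predictor and encoder are used before and after the replacement. The problem is then convex, and the latent coordinates have already been chosen. The \textsc{Tea} algorithm, however, learns all three components from the same data. Its objective is nonconvex, and a single example may change which directions pass through the bottleneck. We ask whether this algorithm is stable, and whether reconstruction is the reason.

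We make three contributions. First, we prove uniform stability of the entire trained model (Theorem \ref{thm:main}). The bound has the form of the decoder-only bound, with one extra factor that can be controlled through the spectrum of the targets (Proposition \ref{prop:suff}). Second, for squared losses we locate the exact reconstruction weight at which stability begins (Theorems \ref{thm:above} and \ref{thm:below}). With equal weights, for example, training is stable when $s_k>2s_{k+1}$ and can be unstable at arbitrarily large $N$ when $s_{k+1}<s_k<2s_{k+1}$. Above the threshold we obtain a generalization bound whose leading term has a universal constant (Corollary \ref{cor:gen}). Third, we show that every deterministic algorithm with a linear decoder needs some restriction on the targets (Theorem \ref{thm:any}).

\section{Target-Embedding Autoencoders}

Examples $(x,y)$ lie in a domain $\mathcal X_0\times\mathcal Y_0\subset\R^d\times\R^q$, and the latent dimension is $k<q$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $j$-th largest singular value is $\sv_j$, the column space is $\col$, and $H^{+/2}$ is the pseudoinverse of $H^{1/2}$. The \emph{squared loss} is $\frac12\|v-y\|^2$.

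One notation will cover both frozen and trained components. Fix maps $\phi$ and $\psi$ into $\R^m$. The predictor is $u(x)=W\phi(x)$, the encoder is $e(y)=W\psi(y)$, and the decoder is $\Theta\in\R^{q\times k}$. The \emph{model} $A=\Theta W$ is an arbitrary $q\times m$ matrix of rank at most $k$. On a batch $\D=\{(x_n,y_n)\}_{n=1}^N$ the objective is $L=(1-\lambda)L_p+\lambda L_r$, where
\begin{equation}
L_p(A)=\frac1N\sum_{n=1}^N\ell_p(A\phi(x_n),y_n),\qquad
L_r(A)=\frac1N\sum_{n=1}^N\ell_r(A\psi(y_n),y_n).
\end{equation}
Unless stated otherwise, $0<\lambda<1$. There are three regimes of interest.
\begin{itemize}
\item \emph{Frozen.} Here $m=k$, $\phi(x)=W_ux$ and $\psi(y)=W_ey$ for fixed $W_u,W_e$. The rank constraint is vacuous and $A$ acts as the decoder. This is the setting of \citet{jv}.
\item \emph{Joint.} Here $\phi(x)=(x,0)$ and $\psi(y)=(0,y)$. Then $A=[A_u,A_e]=[\Theta W_u,\Theta W_e]$, and all three matrices are trained. The vector $x$ may itself be a fixed nonlinear function of the raw input.
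\item \emph{Free encoder.} This is the joint regime with $y$ replaced, inside $\psi$, by its indicator vector among the finitely many targets under consideration. The encoder is then an arbitrary function.
\end{itemize}

\textbf{Training and Inference.} The algorithm of \citet{jv} fits the autoencoder, then fits the predictor to the codes, and finally descends on $L$ in all parameters. The hypothesis used at test time is $h(x)=A\phi(x)$. We call a model \emph{critical} if
\begin{equation}\label{eq:crit}
A^\top\nabla L(A)=0\qquad\text{and}\qquad\nabla L(A)A^\top=0.
\end{equation}
A stationary point of $(\Theta,W)\mapsto L(\Theta W)$ satisfies $\Theta^\top\nabla L(A)=0$ and $\nabla L(A)W^\top=0$, so it gives a critical model. In particular, global minimizers are critical.

\section{End-to-End Learning Guarantee}

We first bound the instability in terms of quantities attached to the trained model. We then bound those quantities in terms of the data. Two batches are \emph{neighbors} if they differ in one example.

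\begin{definition}[Uniform Stability]
An algorithm $\D\mapsto h_\D$ is $\gamma$-uniformly stable on a family of batches if $|\ell_p(h_\D(x),y)-\ell_p(h_{\D'}(x),y)|\le\gamma$ for all neighbors $\D,\D'$ in the family and all $(x,y)\in\mathcal X_0\times\mathcal Y_0$.
\end{definition}

\begin{definition}[Strong Convexity and Admissibility]
A differentiable loss $\ell$ is $c$-strongly convex if $\ell(\cdot,y)-\frac c2\|\cdot\|^2$ is convex for all $y\in\mathcal Y_0$. It is $\sigma$-admissible on a ball centered at the origin if $\|\nabla\ell(v,y)\|\le\sigma$ for all $v$ in the ball and all $y\in\mathcal Y_0$.
\end{definition}

Fix neighbors $\D,\D'$ with critical models $A,A'$ and hypotheses $h,h'$. Throughout, $\ell_p$ is $c_p$-strongly convex with $c_p\ge0$, and $\ell_r$ is $c_r$-strongly convex with $c_r>0$. The loss $\ell_p$ is $\sigma_p$-admissible on a ball containing both models' predictions on $\mathcal X_0$. The loss $\ell_r$ is $\sigma_r$-admissible on a ball containing both models' reconstructions of the targets in $\D\cup\D'$. Define the curvature matrix, the whitened model and the whitened gradient by
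\begin{gather*}
H=\frac1N\sum_{n=1}^N\big[(1-\lambda)c_p\,\phi(x_n)\phi(x_n)^\top+\lambda c_r\,\psi(y_n)\psi(y_n)^\top\big],\\
F=AH^{1/2},\qquad G=\nabla L(A)H^{+/2}.
\end{gather*}
Primes denote the same objects for $(\D',A')$. The encoder of $A$ is \emph{exact} if $A\psi(y)$ minimizes $\ell_r(\cdot,y)$ over $\col(A)$ for every target $y$ in $\D\cup\D'$.

\begin{assumption}[Bounded Leverage]\label{as:lev}
We have $\phi(x)\phi(x)^\top\preceq r_u^2H$ for all $x\in\mathcal X_0$. In addition, either
\begin{enumerate}
\item[(a)] $\psi(y_n)\psi(y_n)^\top\preceq r_e^2H$ for all $n$, or
\item[(b)] the encoder is exact, and $v_n=A\psi(y_n)$ satisfies $v_nv_n^\top\preceq r_e^2FF^\top$ for all $n$.
\end{enumerate}
\end{assumption}

\textbf{Remark 1.} Alternative (b) measures leverage in the $k$-dimensional space $\col(A)$, so it remains useful when $q>N$. If the encoder is exact and $\sv_k(F)>0$, it holds with $r_e=\max_n\|v_n\|/\sv_k(F)$.

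Exactness costs nothing in two cases. Let $P$ be the orthogonal projector onto $\col(A)$. In the joint regime with squared $\ell_r$, the first equation in \eqref{eq:crit} gives $A_ey_n=Py_n$ for all $n$, so we may set $A_e=P$. For a free encoder and any $\ell_r$, the same equation makes each training reconstruction optimal in $\col(A)$, and an unseen target may be given its optimal code. These choices preserve the hypothesis and all fitted values on the batch, and they do not enlarge $\col(A)$. They therefore preserve $F$, $G$ and criticality, and we adopt them throughout.

\begin{assumption}[Bottleneck Margin]\label{as:margin}
We have $\|G\|\le\rho\,\sv_k(F)$ for some $\rho\in[0,1)$.
\end{assumption}

In words, the strongest direction that the bottleneck excludes is weaker than the weakest direction that it keeps. This can be checked from a single trained model.

\begin{theorem}[End-to-End Uniform Stability]\label{thm:main}
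Let $(\D,A)$ and $(\D',A')$ satisfy Assumptions \ref{as:lev} and \ref{as:margin}, with the same constants and the same alternative in Assumption \ref{as:lev}. Then each model is a global minimizer of its objective, and for all $(x,y)\in\mathcal X_0\times\mathcal Y_0$,
\begin{equation}\label{eq:main}
|\ell_p(h'(x),y)-\ell_p(h(x),y)|\le\sigma_p\|h'(x)-h(x)\|\le
\frac{2\big((1-\lambda)\sigma_p^2r_u^2+\lambda\sigma_p\sigma_rr_ur_e\big)}{(1-\rho)N}.
\end{equation}
\end{theorem}

\emph{Proof.} Appendix \ref{app:main}.

\medskip
\textbf{Remark 2.} To compare with \citet{jv}, take the frozen regime with $\lambda=\frac12$, $c_p=0$ and $c_r=c$. A minimizer has $G=0$, so $\rho=0$. Their first assumption writes every code as a combination of $M$ representative codes $\bar z_j$, with coefficient norm at most $r_\alpha$ for features and $r_\beta$ for targets. Suppose that the codes $z_n=W_ey_n$ satisfy
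\[
\frac1M\sum_j\bar z_j\bar z_j^\top\preceq\frac aN\sum_{n\ne i}z_nz_n^\top,
\]
where $i$ is the replaced index. (For squared $\ell_r$, their second assumption is this inequality tested against $A'-A$.) Then Assumption \ref{as:lev}(a) holds with $r_u^2=2aMr_\alpha^2/c$ and $r_e^2=2aMr_\beta^2/c$. The right side of \eqref{eq:main} becomes
\[
\frac{2(\sigma_p^2r_\alpha^2+\sigma_p\sigma_rr_\alpha r_\beta)aM}{cN},
\]
which is exactly their bound.

\medskip
We now turn to the joint regime. From here on, $\mathcal Y_0$ is the unit ball. Let $C_x$, $C_y$ and $C_{yx}$ be the batch averages of $xx^\top$, $yy^\top$ and $yx^\top$, and let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $C_y$. The features have \emph{leverage at most} $\kappa\ge1$ if $xx^\top\preceq\kappa C_x$ for all $x\in\mathcal X_0$. When $c_p>0$, this gives the first part of Assumption \ref{as:lev} with $r_u^2=\kappa/((1-\lambda)c_p)$. The next result shows how reconstruction supplies the margin. None of its cases requires the features to be informative.

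\begin{proposition}[Margin from Reconstruction]\label{prop:suff}
Consider the joint regime with $c_p>0$.
\begin{enumerate}
\item[(a)] Let both losses be squared and let $\lambda s_k>s_{k+1}$. Every global minimizer satisfies Assumption \ref{as:margin} and alternative (b) of Assumption \ref{as:lev} with
\[
\rho^2=\frac{s_{k+1}}{\lambda s_k},\qquad r_e^2=\frac1{\lambda s_k}.
\]
\item[(b)] Let $\ell_r$ be squared, let $\ell_p\ge0$, and put $\tau=(1-\lambda)/\lambda$. Let $A_0$ be any model minimizing $L_r$, and put $p_0=L_p(A_0)$. Suppose that $\tau(4p_0+\sigma_p^2/c_p)<s_k-s_{k+1}$. Every critical model with $L(A)\le L(A_0)$ satisfies the same two conditions with
\[
\rho^2=\frac{s_{k+1}+\tau(2p_0+\sigma_p^2/c_p)}{s_k-2\tau p_0},\qquad r_e^2=\frac1{\lambda(s_k-2\tau p_0)}.
\]
\item[(c)] Let both losses be nonnegative and vanish at $v=y$, with gradients that are $\beta c_p$- and $\beta c_r$-Lipschitz respectively. Put $\bar c=(1-\lambda)c_p+\lambda c_r$. Every critical model with $2(1+\sqrt\beta)^2L(A)<\bar cs_k$ satisfies Assumption \ref{as:margin} with
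\[
\rho=\frac{\sqrt{2\beta L(A)}}{\sqrt{\bar cs_k}-\sqrt{2L(A)}},
\]
and the denominator is a lower bound on $\sv_k(F)$. This also holds for a free encoder.
\end{enumerate}
\end{proposition}

\emph{Proof.} Appendix \ref{app:suff}.

\medskip
\textbf{Remark 3.} Case (b) gives a role to staged training. If the first stage is solved exactly, then $A_0$ can be the pretrained model, and any critical point reached from it by descent is globally optimal and stable. Any gap $s_k>s_{k+1}$ suffices once $\lambda$ is close enough to $1$ (see Remark 5).

In case (c), principal components with a zero predictor show that
\[
\min L\le\frac\beta2\Big[(1-\lambda)c_p\sum_js_j+\lambda c_r\sum_{j>k}s_j\Big].
\]
The condition therefore holds when the targets are close to $k$-dimensional and $\lambda$ is large. A free encoder then satisfies Assumption \ref{as:lev}(b) by Remark 1. A linear encoder satisfies Assumption \ref{as:lev}(a) with $r_e^2=\max_ny_n^\top C_y^+y_n/(\lambda c_r)$, which does grow with the rank of $C_y$.

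\medskip
For squared losses the bound can be stated in terms of the data alone. Define
\begin{equation}\label{eq:Gamma}
\lambda_*=\frac{s_{k+1}}{s_k},\qquad
\Gamma=\frac{\lambda}{\lambda-\lambda_*}\left(\kappa^{3/2}+\sqrt{\frac{\kappa}{(1-\lambda)s_k}}\right).
\end{equation}

\begin{theorem}[Stability above the Threshold]\label{thm:above}
Consider the joint regime with squared losses. Let two neighboring batches each have leverage at most $\kappa$ and satisfy $\lambda s_k>s_{k+1}$. Compute $\Gamma$ from the larger of their values of $\lambda_*$ and the smaller of their values of $s_k$. Then their global minimizers satisfy, on all of $\mathcal X_0\times\mathcal Y_0$,
\[
\|h'(x)-h(x)\|\le\frac{8\Gamma}N,\qquad
|\ell_p(h'(x),y)-\ell_p(h(x),y)|\le\frac{16\sqrt\kappa\,\Gamma}N.
\]
\end{theorem}

\emph{Proof.} Appendix \ref{app:suff}.

\medskip
Generalization requires one more step. Conditions on the batch typically fail on some samples, such as $N$ copies of one point, while the standard theorems ask for stability on all batches. The following statement assumes only properties of the distribution. Let $R$ and $\hat R$ denote the population and empirical prediction risks.

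\begin{corollary}[Generalization Bound]\label{cor:gen}
Let the examples be i.i.d., with $\Sigma_x=\mathbb E\,xx^\top$ invertible, $x^\top\Sigma_x^{-1}x\le\kappa$ and $\|y\|\le1$. Let $\bar s_j$ be the eigenvalues of $\Sigma_y=\mathbb E\,yy^\top$, and suppose that $g=\lambda\bar s_k-\bar s_{k+1}>0$. Let $\bar\Gamma$ be \eqref{eq:Gamma} evaluated at these eigenvalues. Let $\bar h$ be the hypothesis of a global minimizer in the joint regime with squared losses, with its outputs projected onto the unit ball. Put $l=2+\log(2/\delta)$. If $N\ge256(\kappa+2/g)^2l$, then with probability at least $1-\delta$,
\[
|R(\bar h)-\hat R(\bar h)|\le C\left(\sqrt{\frac lN}+\frac{\bar\Gamma\,l}N\right),
\]
where $C$ is a universal constant.
\end{corollary}

\emph{Proof.} Appendix \ref{app:gen}.

\section{Related Work}

The results draw on earlier studies of auxiliary tasks, of low-rank models, and of algorithmic stability.

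\textbf{Stability from auxiliary tasks.} \citet{liu} prove stability of a shared parameter in multi-task learning. \citet{le} adapt the argument to feature reconstruction, and \citet{jv} adapt it to target reconstruction. These analyses concern the shared component, with the task-specific components fixed. To our knowledge, the last of them has remained the best stability guarantee for \textsc{Tea}s. Theorem \ref{thm:main} lets every component respond to the change in the data, and Theorem \ref{thm:below} shows that this can change the answer.

\textbf{Low-rank regression and output embeddings.} The spectral solution of squared-loss bottleneck problems is classical \citep{izenman,baldi}, and principal covariates regression mixes regression with reconstruction of the features \citep{dejong}. \citet{brogat} learn an output embedding from a kernel version of the mixed covariance \eqref{eq:S} used below. They prove excess risk bounds under ridge regularization and eigenvalue decay, and do not study stability. Both they and \citet{jv} give examples in which a predictable direction competes with a stronger unpredictable one. Our lower bound tunes this competition to a tie for an arbitrary target sample.

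In optimization, the ratio of the gradient norm to the $k$-th singular value appears in \citet{barber} and \citet{ha}, who use it to study convergence and uniqueness of stationary points. Assumption \ref{as:margin} is a whitened form of their condition, and Lemma \ref{lem:rank} is a form of their local concavity inequality.

\textbf{Stability and learning guarantees.} The generalization bound of \citet{be} was improved by \citet{fv} and \citet{bkz}, and we use the logarithm-free version of \citet{ncn}. The idea of requiring stability only on typical samples goes back to \citet{kutin}. For nonconvex problems, \citet{charles} derive stability from quadratic growth, and \citet{gs17} derive average stability from strict saddle conditions, including for PCA with an eigengap. \citet{gs18} show that stability analyses can be carried out after whitening. We follow the route through quadratic growth. What we add is that reconstruction produces this growth at an exactly identified weight, and that an exact encoder removes the target dimension from the bound. Our fixed-point argument is in the spirit of the topological lower bounds for replicability of \citet{chase}.

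\section{Lower Bounds and Discussion}

Two questions remain. Is the condition $\lambda>\lambda_*$ needed for joint training? Could a different training procedure avoid conditions on the targets altogether?

\subsection{Sensitivity to the Reconstruction Weight}

The first answer holds for each target sample separately. Only the features are constructed.

\begin{theorem}[Sharpness of the Threshold]\label{thm:below}
Consider the joint regime with squared losses. Let $y_1,\dots,y_N$ be any targets in the unit ball with $s_k>s_{k+1}>0$, and let $\mathcal X_0=\{x:\|x\|^2\le3/s_{k+1}\}$. In each case below there are two batches with these targets that differ in a single feature vector. They have feature dimension at most $k+1$, leverage at most $6/s_{k+1}$, and unique optimal hypotheses $h,h'$. Write $\gamma=\sup_{x,y}|\ell_p(h(x),y)-\ell_p(h'(x),y)|$.
\begin{enumerate}
\item[(a)] If $0\le\lambda<\lambda_*$ and $N\ge2/s_{k+1}$, then $\gamma\ge1$. The change in the feature vector can be arbitrarily small.
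\item[(b)] If $\lambda_*<\lambda<1$ and $N\ge N_0(\lambda,s_k,s_{k+1})$, then
\[
\gamma\ge\frac{\lambda(1-\lambda_*)}{(\lambda-\lambda_*)N}.
\]
\end{enumerate}
\end{theorem}

\emph{Proof.} Appendix \ref{app:below}.

\medskip
Thus the threshold, the order $1/N$ and the pole at $\lambda_*$ in Theorem \ref{thm:above} are all sharp. The case $\lambda=0$ is direct prediction through a bottleneck. It can be unstable however small the positive ratio $s_{k+1}/s_k$ is. On the same two batches, any weight $\lambda\in(\lambda_*,1)$ gives $O(1/N)$ stability. In this precise sense, stability is due to the reconstruction task.

\subsection{Other Training Procedures}

The second answer allows arbitrary predictors, encoders, penalties and stopping rules. It uses only the fact that the decoder is linear.

\begin{theorem}[No Assumption-Free Guarantee]\label{thm:any}
Let $\mathcal X_0=\mathcal Y_0$ be the unit ball of $\R^{k+1}$ and let $\ell_p$ be squared. Consider a deterministic algorithm that is $\gamma$-uniformly stable on all batches of size $N$. Suppose that each $h_\D$ takes values in a subspace of dimension at most $k$, which may depend on $\D$. For every $\varepsilon\in(0,1)$ there is a distribution with $y=x$, $\|y\|=1$ and $x^\top\Sigma_x^{-1}x\le(k+1)/\varepsilon$ under which
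\[
\mathbb E\,R(h_\D)\ge\frac12-\varepsilon-\gamma\sqrt{\tfrac12N(k+1)\log(3/\varepsilon)}.
\]
\end{theorem}

\emph{Proof.} Appendix \ref{app:any}.

\medskip
On this distribution, predicting zero has risk $\frac12$. Projecting onto the top $k$ eigenvectors of $\Sigma_y$ is a linear \textsc{Tea} with risk at most $\frac1{2(k+1)}$. For fixed $k$, an algorithm with $\gamma=o(N^{-1/2})$ is therefore asymptotically no better in the worst case than predicting zero, even on noiseless data.

\subsection{Discussion}

The motivation for target embedding is that a few factors drive the targets. For squared losses, $s_{k+1}/s_k$ measures how well this holds, and it is also the critical reconstruction weight. It can be computed from the targets before training. Stability is distinct from accuracy, since a large weight can favor directions that the features cannot predict. The threshold should thus be read as a lower limit on $\lambda$ for a guarantee over all features.

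Several questions are left open. Our decoder is linear. For other losses we give sufficient conditions but no exact threshold. We do not claim that the dependence of $\Gamma$ on $\kappa$, $s_k$ or $1-\lambda$ is optimal. Finally, Theorem \ref{thm:any} does not cover randomized algorithms that are stable only in expectation.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{lemma}[Curvature of the Rank Constraint]\label{lem:rank}
Let $F$ have rank at most $k$, and suppose that $F^\top G=0$, $GF^\top=0$ and $\|G\|\le\rho\,\sv_k(F)$. Then every $Z$ of rank at most $k$ satisfies $\langle G,Z-F\rangle\ge-\frac\rho2\|Z-F\|_F^2$.
\end{lemma}

\begin{proof}
We may assume $G\ne0$, so that $\rho>0$ and $F$ has rank $k$. The matrices $F$ and $G$ have orthogonal row spaces and orthogonal column spaces, and $\|G/\rho\|\le\sv_k(F)$. Hence $F$ is a rank-$k$ truncated singular value decomposition of $F-G/\rho$. By the Eckart--Young theorem, $\|Z-F+G/\rho\|_F^2\ge\|G/\rho\|_F^2$. Expanding the square gives the claim.
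\end{proof}

The proof of the theorem has three steps. We show that each objective grows quadratically away from its model, bound the effect of the replaced example, and compare the two estimates. Put
\[
\Delta=A'-A,\qquad\omega=\|\Delta H^{1/2}\|_F,\qquad\omega'=\|\Delta H'^{1/2}\|_F.
\]
We repeatedly use the fact that
\begin{equation}\label{eq:lev}
vv^\top\preceq r^2ZZ^\top\quad\text{implies}\quad\|Bv\|\le r\|BZ\|_F\ \text{ for every matrix }B.
\end{equation}

\emph{Step 1.} The vectors $\phi(x_n)$ lie in $\col(H)$ by Assumption \ref{as:lev}, and the vectors $\psi(y_n)$ do so because $\lambda c_r>0$. The rows of $\nabla L(A)$ are combinations of these vectors, so $\nabla L(A)=GH^{1/2}$. By \eqref{eq:crit},
\[
GF^\top=\nabla L(A)A^\top=0,\qquad F^\top G=H^{1/2}A^\top\nabla L(A)H^{+/2}=0.
\]
Strong convexity of the losses, followed by Lemma \ref{lem:rank} with $Z=A'H^{1/2}$, gives
\begin{equation}\label{eq:growth}
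L(A')-L(A)\ge\langle G,\Delta H^{1/2}\rangle+\frac12\omega^2\ge\frac{1-\rho}2\,\omega^2.
\end{equation}
The only property of $A'$ used here is its rank, so $A$ is a global minimizer. In the same way, $A'$ minimizes $L'$, and $L'(A)-L'(A')\ge\frac{1-\rho}2\omega'^2$.

\emph{Step 2.} Let $(x_i,y_i)$ be the example of $\D$ that is replaced. By admissibility and \eqref{eq:lev},
\[
\ell_p(A'\phi(x_i),y_i)-\ell_p(A\phi(x_i),y_i)\le\sigma_pr_u\omega.
\]
We claim that also
\begin{equation}\label{eq:rec}
\ell_r(A'\psi(y_i),y_i)-\ell_r(A\psi(y_i),y_i)\le\sigma_rr_e\omega.
\end{equation}
Under alternative (a) the argument is the same. Under alternative (b), let $v=A\psi(y_i)$ and let $P'$ project orthogonally onto $\col(A')$. Exactness gives $\ell_r(A'\psi(y_i),y_i)\le\ell_r(P'v,y_i)$. Both $v$ and $P'v$ lie in the ball of admissibility. The left side of \eqref{eq:rec} is thus at most
\[
\sigma_r\|(I-P')v\|\le\sigma_rr_e\|(I-P')AH^{1/2}\|_F
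=\sigma_rr_e\|(I-P')\Delta H^{1/2}\|_F\le\sigma_rr_e\omega,
\]
where the equality uses $(I-P')A'=0$. The corresponding bounds hold for the new example of $\D'$, with the models exchanged and $\omega'$ in place of $\omega$.

\emph{Step 3.} Let $K=(1-\lambda)\sigma_pr_u+\lambda\sigma_rr_e$. When we add the two growth inequalities, the common examples cancel. Step 2 then gives
\[
\frac{1-\rho}4(\omega+\omega')^2\le\frac{1-\rho}2(\omega^2+\omega'^2)\le\frac KN(\omega+\omega').
\]
Hence $\min(\omega,\omega')\le2K/((1-\rho)N)$. Assumption \ref{as:lev} holds for both batches, so for every $x\in\mathcal X_0$,
\begin{equation}\label{eq:arg}
\|h'(x)-h(x)\|\le r_u\min(\omega,\omega')\le\frac{2r_uK}{(1-\rho)N}.
\end{equation}
Admissibility of $\ell_p$ completes the proof. \qed

\medskip
\textbf{Remark 4.} In the joint regime, Assumption \ref{as:lev} requires curvature in the predictor. For a merely convex $\ell_p$, such as the logistic loss, one can add $\frac\nu2\|A_u\|_F^2$ to $L$ and $\nu I$ to the first block of $H$. The proof is unchanged, because the penalty contributes exactly this curvature in Step 1 and cancels in Step 3. One may then take $r_u^2=\sup_x\|x\|^2/\nu$.

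\section{Proofs of Proposition \ref{prop:suff} and Theorem \ref{thm:above}}\label{app:suff}

\emph{Part (a).} For squared losses $c_p=c_r=1$, and $H$ is block diagonal with blocks $(1-\lambda)C_x$ and $\lambda C_y$. Completing the square gives
\[
L(A)=\tfrac12\|F-T\|_F^2+\text{const},\qquad
T=\big[\sqrt{1-\lambda}\,C_{yx}C_x^{+/2},\ \sqrt\lambda\,C_y^{1/2}\big].
\]
The rows of $T$ lie in $\col(H)$, so $G=F-T$. Let $Y$ be the $q\times N$ target matrix, and let $\Pi$ project onto the row space of the $d\times N$ feature matrix. Then
\begin{equation}\label{eq:S}
S:=TT^\top=\frac{1-\lambda}NY\Pi Y^\top+\lambda C_y,\qquad\text{so}\qquad\lambda C_y\preceq S\preceq C_y.
\end{equation}
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S$. Whenever $\mu_k>\mu_{k+1}$, the unique best rank-$k$ approximation of $T$ is $PT$, where $P$ projects onto the top $k$ eigenvectors of $S$. It is attained by $A=PTH^{+/2}$. Every global minimizer therefore has
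\begin{equation}\label{eq:sol}
F=PT,\qquad h(x)=PC_{yx}C_x^+x\quad\text{for }x\in\col(C_x).
\end{equation}
This description is also valid for $\lambda=0$. By \eqref{eq:S}, $\mu_k\ge\lambda s_k>s_{k+1}\ge\mu_{k+1}$. Thus $\sv_k(F)^2=\mu_k\ge\lambda s_k$ and $\|G\|^2=\mu_{k+1}\le s_{k+1}$. The value of $r_e$ follows from Remark 1, since $\|Py_n\|\le1$.

\medskip
For the other two parts we need a bound on $G$. Let $g_n^p$ and $g_n^r$ be the gradients of the two losses at the fitted values of example $n$. Form matrices with $2N$ columns,
\[
B=\Big[\sqrt{\tfrac{(1-\lambda)c_p}N}\,\phi(x_n),\ \sqrt{\tfrac{\lambda c_r}N}\,\psi(y_n)\Big]_{n},\qquad
E=\Big[\sqrt{\tfrac{1-\lambda}{c_pN}}\,g_n^p,\ \sqrt{\tfrac\lambda{c_rN}}\,g_n^r\Big]_{n}.
\]
Then $H=BB^\top$ and $\nabla L(A)=EB^\top$. Since $B^\top(BB^\top)^+B$ is an orthogonal projector,
\begin{equation}\label{eq:GE}
GG^\top\preceq EE^\top,\qquad FF^\top=(AB)(AB)^\top.
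\end{equation}

\emph{Part (b).} Let $P$ project onto $\col(A)$, and put $\epsilon=2\tau p_0$. By Remark 1, $L_r(A)=\frac12\tr((I-P)C_y)$, while $L_r(A_0)=\frac12\sum_{j>k}s_j$. From $L(A)\le L(A_0)$ and $L_p\ge0$ we obtain
\begin{equation}\label{eq:trace}
\tr(PC_y)\ge s_1+\dots+s_k-\epsilon.
\end{equation}
The matrix $PC_yP$ has at most $k$ nonzero eigenvalues, and its $j$-th eigenvalue is at most $s_j$. By \eqref{eq:trace}, its $k$-th eigenvalue is at least $s_k-\epsilon$. Since $FF^\top\succeq\lambda PC_yP$, we get $\sv_k(F)^2\ge\lambda(s_k-\epsilon)>0$.

For a unit vector $w\perp\col(A)$, Ky Fan's inequality gives $\tr(PC_y)+w^\top C_yw\le s_1+\dots+s_{k+1}$. Hence $w^\top C_yw\le s_{k+1}+\epsilon$. Since $g_n^r=-(I-P)y_n$, \eqref{eq:GE} yields
\[
\|G\|^2\le(1-\lambda)\sigma_p^2/c_p+\lambda(s_{k+1}+\epsilon).
\]
The ratio of the two bounds is the stated $\rho^2$, which is below $1$ by hypothesis. Remark 1 again gives $r_e$.

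\medskip
\emph{Part (c).} A nonnegative function $f$ with $b$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2bf$. Therefore $\|G\|^2\le\|E\|_F^2\le2\beta L(A)$.

Each loss attains its minimum $0$ at $v=y$, so strong convexity gives $\ell_p(v,y)\ge\frac{c_p}2\|v-y\|^2$, and likewise for $\ell_r$. Thus $AB$ is within Frobenius distance $\sqrt{2L(A)}$ of the matrix $Z$ obtained from $B$ by replacing both $\phi(x_n)$ and $\psi(y_n)$ with $y_n$. Since $ZZ^\top=\bar cC_y$, Weyl's inequality gives $\sv_k(F)\ge\sqrt{\bar cs_k}-\sqrt{2L(A)}$. The hypothesis on $L(A)$ makes the ratio smaller than $1$. The form of $\phi$ and $\psi$ was not used. \qed

\medskip
\textbf{Remark 5.} In part (b), $\sigma_p$ can be fixed before $\lambda$ is chosen. Criticality gives $\langle\nabla L_p(A),A\rangle=0$. Strong convexity and $L_p\ge0$ then give $\frac{c_p}2\tr(A_uC_xA_u^\top)\le L_p(0)$. For leverage at most $\kappa$, all predictions thus satisfy $\|h(x)\|^2\le2\kappa L_p(0)/c_p$, whatever the value of $\lambda$.

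\medskip
\emph{Proof of Theorem \ref{thm:above}.} By \eqref{eq:lev} and \eqref{eq:sol},
\[
\|h(x)\|^2\le\kappa\|C_{yx}C_x^{+/2}\|_F^2\le\kappa\tr C_y\le\kappa.
\]
We may therefore take $\sigma_p=2\sqrt\kappa$. Reconstructions lie in the unit ball, so we may take $\sigma_r=2$. We also have $r_u^2=\kappa/(1-\lambda)$, and part (a) gives $r_e^2=1/(\lambda s_k)$ and $\rho^2=\lambda_*/\lambda$. Consequently
\[
r_uK=2\kappa^{3/2}+2\sqrt{\frac{\lambda\kappa}{(1-\lambda)s_k}},\qquad
\frac1{1-\rho}\le\frac2{1-\rho^2}=\frac{2\lambda}{\lambda-\lambda_*}.
\]
Substituting into \eqref{eq:arg} gives the first bound. Multiplying by $\sigma_p$ gives the second. \qed

\section{Proof of Corollary \ref{cor:gen}}\label{app:gen}

We use Corollary 1 of \citet{ncn}, with $l=2+\log(2/\delta)$. If an algorithm is $\gamma$-uniformly stable on all batches for a loss with values in $[0,U]$, then with probability at least $1-\delta/2$,
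\begin{equation}\label{eq:ncn}
|R-\hat R|\le\mathrm e\,\big(33\gamma l+U\sqrt{2l/N}\big).
\end{equation}
Take $\mathcal X_0=\{x:x^\top\Sigma_x^{-1}x\le\kappa\}$, and define
\[
t(\D)=\max\Big\{4\big\|\Sigma_x^{-1/2}C_x\Sigma_x^{-1/2}-I\big\|_F,\ \frac8g\|C_y-\Sigma_y\|_F\Big\},\qquad b=8(\kappa+2/g).
\]
The next lemma holds for any loss.

\begin{lemma}[Localization]\label{lem:loc}
Suppose that, on the batches with $t\le2$, an algorithm is $\gamma$-uniformly stable and has losses in $[0,U]$. If $N\ge4b^2l$, then with probability at least $1-\delta$ we have $|R-\hat R|\le C(\gamma l+U\sqrt{l/N})$, for a universal constant $C$.
\end{lemma}

\begin{proof}
Replacing an example changes $t$ by at most $b/N$. The two Frobenius norms have second moments at most $\kappa^2/N$ and $1/N$, so $\mathbb Et\le b/(2\sqrt N)$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
\[
t\le\frac b{\sqrt N}\Big(\frac12+\sqrt{l/2}\Big)\le2b\sqrt{l/N}\le1.
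\]
Let $\chi(\D)=\min\{1,\max\{0,2-t(\D)\}\}$. Consider the algorithm that returns the pair $(\chi(\D),h_\D)$ and incurs loss $\chi(\D)\ell_p(h_\D(x),y)\in[0,U]$. If two neighbors both have $\chi>0$, this loss changes by at most $\gamma+Ub/N$. If one has $\chi=0$, the other has $\chi\le b/N$, and the change is at most $Ub/N$.

Thus \eqref{eq:ncn} applies with $\gamma+Ub/N$ in place of $\gamma$. The extra term satisfies $Ubl/N\le\frac U2\sqrt{l/N}$. On the event $t\le1$ the modified and original losses coincide, and a union bound finishes the proof.
\end{proof}

Now let $t(\D)\le2$. Then $C_x\succeq\Sigma_x/2$, so the leverage is at most $2\kappa$. Also $|s_j-\bar s_j|\le g/4\le\bar s_k/4$ for all $j$. It follows that
\[
\tfrac34\bar s_k\le s_k\le\tfrac54\bar s_k,\qquad
\lambda-\frac{s_{k+1}}{s_k}\ge\frac{g}{2s_k}\ge\frac25\Big(\lambda-\frac{\bar s_{k+1}}{\bar s_k}\Big).
\]
For any two such neighbors, $\Gamma$ is therefore at most a universal multiple of $\bar\Gamma$. Projection onto the unit ball is $1$-Lipschitz. On that ball, the squared loss is $2$-Lipschitz and at most $2$. By Theorem \ref{thm:above}, Lemma \ref{lem:loc} applies with $U=2$ and $\gamma=O(\bar\Gamma/N)$. \qed

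\section{Proof of Theorem \ref{thm:below}}\label{app:below}

It suffices to bound $\|h(x)-h'(x)\|$ from below. Indeed, for $v\ne v'$ and $y=\pm(v-v')/\|v-v'\|$, the squared losses differ by $\frac12(\|v\|^2-\|v'\|^2)\mp\|v-v'\|$. One of these two numbers has absolute value at least $\|v-v'\|$.

Give $\R^N$ the inner product $\langle a,a'\rangle=\frac1N\sum_na_na_n'$. Write $Y=\sum_j\sqrt{s_j}\,\e_j\xi_j^\top$, where the $\e_j$ are orthonormal eigenvectors of $C_y$ and the $\xi_j$ are orthonormal in $\R^N$. Complete both families to bases, with $s_j=0$ beyond the rank of $Y$. Since the targets lie in the unit ball,
\begin{equation}\label{eq:flat}
\sum_js_j\le1,\qquad s_{k+1}\le\frac12,\qquad\sum_{j\le k+1}\xi_{j,n}^2\le\frac1{s_{k+1}}\quad\text{for all }n.
\end{equation}

In both constructions, the rows of the feature matrix are the vectors $\xi_j$ for $j$ in a set $J$, together with one further row $a$. Let $\tilde a$ be the normalized component of $a$ orthogonal to those $\xi_j$. By \eqref{eq:S}, $S\e_j=s_j\e_j$ for $j\in J$. On the orthogonal complement $\mathcal E$ of these $\e_j$,
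\begin{equation}\label{eq:SE}
S|_{\mathcal E}=\lambda C_y|_{\mathcal E}+(1-\lambda)ww^\top,\qquad w=\tfrac1NY\tilde a.
\end{equation}
All feature vectors will lie in $\mathcal X_0$, and we will have $C_x\succeq I/2$. This gives leverage at most $6/s_{k+1}$.

\medskip
\emph{Part (a).} Take $J=\{1,\dots,k-1,k+1\}$. Since $\lambda s_k<s_{k+1}$, interlacing shows that all eigenvalues of \eqref{eq:SE} except possibly the largest are below $s_{k+1}$. The largest is above or below $s_{k+1}$ according to the sign of
\[
(1-\lambda)\,w^\top(s_{k+1}I-\lambda C_y|_{\mathcal E})^{-1}w-1.
\]
Using $w_j=\sqrt{s_j}\langle\xi_j,\tilde a\rangle$ and $\sum_{j\notin J}\langle\xi_j,\tilde a\rangle^2=1$, we see that this is a positive multiple of
\[
Q(a)=\sum_{j\notin J}\frac{s_j-s_{k+1}}{s_{k+1}-\lambda s_j}\,\langle\xi_j,a\rangle^2.
\]
Thus $\mu_k>\mu_{k+1}$ whenever $Q(a)\ne0$. In \eqref{eq:sol}, we have $P\e_{k+1}=0$ if $Q(a)>0$, and $P\e_{k+1}=\e_{k+1}$ if $Q(a)<0$.

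We next find a zero of $Q$ with bounded entries. Let $r$ be the number of indices with $s_j\ge s_{k+1}$, so that $k+1\le r\le1/s_{k+1}\le N/2$. A vertex of the polytope $\{\eta\in[-1,1]^N:\eta\perp\xi_1,\dots,\xi_r\}$ has at least $N-r$ entries equal to $\pm1$. Normalizing it gives a unit vector $\eta\perp\xi_1,\dots,\xi_r$ with $\eta_n^2\le2$ for all $n$. We have $Q(\eta)<0<Q(\xi_k)$. Hence for some $\alpha\in(0,1)$, the vector $a_0=\alpha\xi_k+\sqrt{1-\alpha^2}\,\eta$ satisfies
\[
Q(a_0)=\alpha^2Q(\xi_k)+(1-\alpha^2)Q(\eta)=0.
\]
For $a=a_0$ we have $C_x=I$. By Cauchy--Schwarz and \eqref{eq:flat}, $\|x_n\|^2\le1/s_{k+1}+2\le2/s_{k+1}$.

The derivative of $Q$ at $a_0$ in the direction $\xi_k$ is $2\alpha Q(\xi_k)\ne0$. Some partial derivative $\partial_iQ(a_0)$ is therefore nonzero. Moving the $i$-th entry of $a_0$ slightly up and slightly down gives two neighboring batches on which $Q$ has opposite signs. For a small enough move, both have features in $\mathcal X_0$ and $C_x\succeq I/2$.

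The target row $\e_{k+1}^\top Y$ equals $\sqrt{s_{k+1}}$ times the feature row $\xi_{k+1}^\top$, so least squares fits it exactly. Let $x\in\mathcal X_0$ have this feature equal to $s_{k+1}^{-1/2}$ and all others zero. By \eqref{eq:sol}, the $\e_{k+1}$-coordinate of the prediction at $x$ is $1$ for one batch and $0$ for the other.

\medskip
\emph{Part (b).} Take $J=\{1,\dots,k-1\}$. Constants in $O(\cdot)$ depend only on $\lambda$, $s_k$ and $s_{k+1}$.

For the first batch let $a=\xi_{k+1}$. Then $C_x=I$, and $S|_{\mathcal E}$ is diagonal with entries $\lambda s_k,s_{k+1},\lambda s_{k+2},\dots$. Its top eigenvector is $\e_k$, with gap $\lambda s_k-s_{k+1}>0$, so $P$ projects onto the span of $\e_1,\dots,\e_k$. Since $\xi_k$ is orthogonal to every feature row, the $\mathcal E$-component of $h$ is identically zero.

Choose $i$ with $|\xi_{k,i}|\ge1$. For the second batch, add $1$ to the $i$-th entry of $a$. By \eqref{eq:flat}, the new feature vector has squared norm at most $(1+s_{k+1}^{-1/2})^2\le3/s_{k+1}$, and $\|C_x'-I\|=O(1/N)$. The component of the new row orthogonal to $\xi_1,\dots,\xi_{k-1}$ has norm $\zeta$, where
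\[
\zeta^2=1+\frac{2\xi_{k+1,i}+1}N-\frac1{N^2}\sum_{j<k}\xi_{j,i}^2=1+O(1/N).
\]
Let $y_i^{\mathcal E}$ be the projection of $y_i$ onto $\mathcal E$. In \eqref{eq:SE} we now have
\[
w=\zeta^{-1}\big(\sqrt{s_{k+1}}\,\e_{k+1}+y_i^{\mathcal E}/N\big)=\sqrt{s_{k+1}}\,\e_{k+1}+z,
\]
with $\|z\|=O(1/N)$ and $|z_k|\ge\sqrt{s_k}/(\zeta N)$.

Let $(\mu,v)$ be the top eigenpair of \eqref{eq:SE}, with $\|v\|=1$. The Weyl and Davis--Kahan inequalities give $\mu=\lambda s_k+O(1/N)$ and, for a suitable sign, $\|v-\e_k\|=O(1/N)$. For large $N$ the top $k$ eigenspace is unique and is spanned by $\e_1,\dots,\e_{k-1},v$. Put $f=w^\top v$. Then
\[
f=\sqrt{s_{k+1}}\,v_{k+1}+z_k+O(N^{-2}),
\]
and in particular $f=O(1/N)$. The $\e_{k+1}$-coordinate of the eigenvalue equation is $(\mu-\lambda s_{k+1})v_{k+1}=(1-\lambda)w_{k+1}f$. It gives
\[
\sqrt{s_{k+1}}\,v_{k+1}=\frac{(1-\lambda)s_{k+1}}{\lambda(s_k-s_{k+1})}\,f+O(N^{-2}).
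\]
Combining the last two displays,
\[
f=\frac{\lambda(s_k-s_{k+1})}{\lambda s_k-s_{k+1}}\,z_k+O(N^{-2})
=\frac{\lambda(1-\lambda_*)}{\lambda-\lambda_*}\,z_k+O(N^{-2}).
\]
Let $x$ have the feature corresponding to $a$ equal to $s_{k+1}^{-1/2}$ and all others zero. The least squares prediction at $x$ has $\mathcal E$-component $w/(\zeta\sqrt{s_{k+1}})$. So $h'(x)$ has $\mathcal E$-component $fv/(\zeta\sqrt{s_{k+1}})$, and
\[
\|h'(x)-h(x)\|\ge\frac1{\sqrt{\lambda_*}}\cdot\frac{\lambda(1-\lambda_*)}{(\lambda-\lambda_*)N}-O(N^{-2}).
\]
Since $\lambda_*<1$, the claim follows for large $N$. \qed

\section{Proof of Theorem \ref{thm:any}}\label{app:any}

Every hypothesis misses some direction. We use a fixed point to find a distribution concentrated on the directions that the algorithm misses when trained on that same distribution.

Let $V$ be an $\varepsilon$-net of the unit sphere in $\R^{k+1}$ with $|V|\le(3/\varepsilon)^{k+1}$. For any batch $\D$, choose a unit vector $w$ orthogonal to all values of $h_\D$, and choose $v\in V$ with $\|v-w\|\le\varepsilon$. Then $\|h_\D(v)-v\|\ge w^\top v\ge1-\varepsilon^2/2$. Hence
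\begin{equation}\label{eq:miss}
\max_{v\in V}\ell_p(h_\D(v),v)\ge\frac{1-\varepsilon^2}2\qquad\text{for every }\D.
\end{equation}

For a probability vector $p$ on $V$, define a distribution $\pi_p$ as follows. Draw $x$ from $p$ with probability $1-\varepsilon$, and otherwise uniformly from the standard basis. Set $y=x$. Then $\Sigma_x\succeq\frac\varepsilon{k+1}I$, which gives the stated bound on $x^\top\Sigma_x^{-1}x$. Define
\[
f_v(p)=\mathbb E_{\D\sim\pi_p^N}\,\ell_p(h_\D(v),v).
\]
Each $f_v$ is a polynomial in $p$. The map sending $p$ to the Euclidean projection of $p+f(p)$ onto the simplex is therefore continuous. By Brouwer's theorem it has a fixed point $p$. At this point $f(p)^\top(p'-p)\le0$ for every probability vector $p'$, that is,
\begin{equation}\label{eq:fix}
\sum_vp_vf_v(p)=\max_vf_v(p).
\end{equation}

By uniform stability, $\D\mapsto\ell_p(h_\D(v),v)$ has bounded differences $\gamma$. By the exponential moment form of McDiarmid's inequality, it is sub-Gaussian with variance proxy $N\gamma^2/4$. The maximal inequality for sub-Gaussian variables and \eqref{eq:miss} give
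\[
\frac{1-\varepsilon^2}2\le\mathbb E\max_v\ell_p(h_\D(v),v)\le\max_vf_v(p)+\gamma\sqrt{\tfrac12N\log|V|}.
\]
The loss is nonnegative, so under $\pi_p$ we have $\mathbb E\,R(h_\D)\ge(1-\varepsilon)\sum_vp_vf_v(p)$. The theorem now follows from \eqref{eq:fix}, the bound on $|V|$, and the inequality $\frac12(1-\varepsilon)(1-\varepsilon^2)\ge\frac12-\varepsilon$. \qed

\end{document}
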